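# On the price of omitting corrector steps in a predictor–corrector algorithm for LCP

Claude

*Autonomous unpublished manuscript*

Ye and Anstreicher showed that, for a monotone linear complementarity problem (LCP) with a strictly complementary solution, the predictor–corrector algorithm can eventually omit its correctors. The remaining affine scaling steps stay near the central path and reduce the gap $\mu_k$ with Q-order at least two, but were not shown to be Q-quadratic. We prove that on every strictly feasible monotone LCP, and for all step sizes, affine scaling iterates that stay in a fixed neighborhood of the central path and drive the gap to zero satisfy $\mu_{k+1}/\mu_k^2\to\infty$, unless an iterate lies on a weighted path that is exactly straight. With the same exception, superlinear convergence forces $\sum(\mu_k^2/\mu_{k+1})^2<\infty$. For linear programs we determine when the exponent 2 is sharp and when it can be replaced by 1. For nonhomogeneous problems with no strictly complementary solution we prove a local trade-off between the numbers of predictors and correctors, which is tight up to a problem-dependent factor.

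*Key words:* Linear complementarity problem, affine scaling, predictor–corrector algorithm, quadratic convergence, lower bounds.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for a pair with
$$s=Mx+q,\qquad (x,s)\ge0,\qquad x^Ts=0 .$$
A pair meeting the first two conditions is feasible, and it is strictly feasible if it is also positive. Two assumptions are in force throughout:

(A1) A strictly feasible pair exists.

(A2) $x^TMx\ge0$ for all $x\in\mathbb R^n$.

Sections 3 and 4 use a third:

(A3) Some solution satisfies $x^*+s^*>0$.

Linear programming (LP) gives a skew-symmetric $M$, and then (A3) is automatic. We put $\mu=x^Ts/n$ and call it the gap. A sequence $\mu_k\to0$ converges Q-superlinearly if $\mu_{k+1}/\mu_k\to0$, and Q-quadratically if $\mu_{k+1}/\mu_k^2$ is bounded. Its Q-order is $\liminf\log\mu_{k+1}/\log\mu_k$.

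Under (A1)–(A3), Ye and Anstreicher [16] proved Q-quadratic convergence of the predictor–corrector algorithm of Mizuno, Todd and Ye [10], at a cost of two linear systems per iteration. Extending work of Ye [15] on LP, they also gave two cheaper variants. Variant 1 takes $T$ predictor (affine scaling) steps per corrector, each with $\mu_{k+1}/\mu_k^2=O(T)$. Variant 2 eventually takes no correctors, yet remains in a fixed neighborhood of the central path. Its Q-order is at least two, but the authors point out that $\mu_{k+1}/\mu_k^2$ may be unbounded.

The closest other results known to us are the following.

- Affine scaling alone has polynomial complexity, with a bound that is quadratic in the number of digits required (Monteiro, Adler and Resende [11]). Globally convergent versions attain any Q-order below two (Monteiro and Wright [13]).
- Other methods are Q-quadratic with one linear system per iteration. See Zhang, Tapia and Dennis [17] for nondegenerate LP, Luo and Ye [8] for general LP, and Gonzaga [4], whose directions contain a centering term, for LCP.
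- Without (A3), a broad class of Newton interior-point methods converges at best linearly (Monteiro and Wright [12]; see also [3]).

These results do not decide whether the loss in Variant 2 is real, or whether other step sizes would remove it. We show that it is real on every problem and for every step-size rule, unless an iterate lies on an exactly straight weighted path. For LP, this exception means that a unit step solves the problem.

We also measure the loss. Take a superlinearly convergent affine scaling sequence that stays in a fixed neighborhood and avoids the exception. Then the numbers $\mu_k^2/\mu_{k+1}$ are square summable. They are summable if the problem has no straight weighted path, and on such problems the factor $T$ in Variant 1 is unavoidable. For LP both summability conditions are sharp. If (A3) fails and $q\neq0$, affine scaling in a fixed neighborhood is not even linearly convergent.

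The proofs rest on the observation that, near the solution set, the normalized small variables follow a perturbed discrete replicator equation. We borrow two devices from evolutionary game theory. One is the growth of relative entropy under discrete zero-sum dynamics (Akin and Losert [1], Bailey and Piliouras [2]). The other is time averaging (see Hofbauer and Sigmund [6]). The main difficulty is to control the perturbation, for arbitrary steps and nonunique solutions, so that no exceptional orbits survive.

Section 2 describes the steps and recalls some estimates. Section 3 contains the technical lemmas, and Section 4 the main theorems. Section 5 concludes with the case in which (A3) fails.

## 2. Predictor and corrector steps

Products, quotients and logarithms of vectors are componentwise, $e$ is the vector of ones, and $\|\cdot\|$ is the Euclidean norm. Among strictly feasible pairs, define
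$$\mathcal N(\alpha)=\{(x,s):\|xs/\mu-e\|\le\alpha\},\qquad \mathcal W(\nu)=\{(x,s):xs\ge\nu\mu e\},$$
where $\alpha,\nu\in(0,1)$. Note that $\mathcal N(\alpha)\subset\mathcal W(1-\alpha)$. For $\gamma\in[0,1]$ the search direction solves
$$s\,d_x+x\,d_s=\gamma\mu e-xs,\qquad d_s=Md_x. \tag{1}$$

A *step* moves to a strictly feasible pair $(x^+,s^+)=(x,s)+\theta(d_x,d_s)$ with $\theta>0$. We place no other restriction on $\theta$. Thus
$$\mu^+=(1-\theta+\theta\gamma)\mu+\theta^2d_x^Td_s/n,\qquad d_x^Td_s\ge0. \tag{2}$$
A predictor, or affine scaling, step has $\gamma=0$. A corrector has $\gamma=\theta=1$. An infinite sequence of affine scaling steps is *centered* if it lies in some $\mathcal W(\nu)$ and $\mu_k\to0$.

We recall the following facts from [16, Sections 2 and 4]. Let $\delta>0$ and $\alpha+\delta\le\frac12$. From a point of $\mathcal N(\alpha)$, the longest predictor step $\theta\le1$ within $\mathcal N(\alpha+\delta)$ satisfies
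$$\theta\ge\frac{2}{1+\sqrt{1+\sqrt2\,n/\delta}},\qquad \mu^+\le(1-\theta/2)^2\mu . \tag{3}$$
Under (A3) it also satisfies $\mu^+=O(\mu^2/\delta)$. A corrector maps $\mathcal N(\frac12)$ into $\mathcal N(\frac14)$ and multiplies $\mu$ by a factor in $[1,1+1/(8n)]$. Starting from $\mathcal N(\frac14)$, Variant 1 uses $\delta=1/(4T)$ for each of its $T$ predictors, and Variant 2 uses a summable sequence of increments $\delta$.

We call a strictly feasible pair *straight* if its affine scaling direction satisfies $d_xd_s=c\,xs$ for a scalar $c$. Then $x^+s^+=(1-\theta+c\theta^2)xs$ for all $\theta$. Hence the weighted path through the pair, on which $xs/\mu$ is constant, runs along a line. For skew-symmetric $M$ we must have $c=0$, so a pair is straight exactly when $\theta=1$ gives a solution.

We measure the progress of step $k$ by
$$t_k=\frac{\mu_k(\mu_k-\mu_{k+1})}{\mu_{k+1}}=\frac{\mu_k^2}{\mu_{k+1}}-\mu_k. \tag{4}$$
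Q-quadratic convergence means that $\liminf t_k>0$.

Unless we say otherwise, the constants in $O(\cdot)$ and the meaning of "small $\mu$" depend only on $M$, $q$ and $\nu$. For vectors, $O(\cdot)$ bounds the norm. The next estimate is standard [7].

**Lemma 2.1.** *If $(x,s)\in\mathcal W(\nu)$ and $v=Mu$, then*
$$\|u/x\|^2+\|v/s\|^2\le(n/\nu)\,\|u/x+v/s\|^2 .$$

**Proof.** Expand $\sum_jx_js_j(u_j/x_j+v_j/s_j)^2$. The cross term is $2u^Tv\ge0$, and $\nu\mu\le x_js_j\le n\mu$. □

## 3. Technical results

Assume (A3), and fix a strictly complementary solution $(x^*,s^*)$. We separate the large variables $\ell$ from the small variables $y$ by setting
$$(\ell_j,y_j)=(x_j,s_j)\ \text{ if }x_j^*>0,\qquad (\ell_j,y_j)=(s_j,x_j)\ \text{ if }s_j^*>0.$$
The fixed solution becomes $(\ell^*,0)$ with $\ell^*>0$. The graph of $M$ becomes an $n$-dimensional subspace $\mathcal L$, and $u^Tv\ge0$ for all $(u,v)\in\mathcal L$. The feasible pairs are the nonnegative points of $(\ell^*,0)+\mathcal L$. Let $U=\{u:(u,0)\in\mathcal L\}$.

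The first lemma is a coordinate-free counterpart of [16, Lemmas 3.3 and 3.4]. The second is essentially due to Güler and Ye [5].

**Lemma 3.1.** *There is a linear map $G:U^\perp\to U^\perp$, with $v^TGv\ge0$ for all $v\in U^\perp$, such that*
$$\mathcal L=\{(u+Gv,\,v):u\in U,\ v\in U^\perp\}.$$

**Proof.** Let $(u',v)\in\mathcal L$ and $u\in U$. Then $(u'+\sigma u)^Tv\ge0$ for every real $\sigma$, so $u^Tv=0$. The second components of $\mathcal L$ therefore lie in $U^\perp$. They form a space of dimension $n-\dim U$, so they fill $U^\perp$. Let $Gv$ be the unique element of $U^\perp$ with $(Gv,v)\in\mathcal L$. □

Every feasible pair thus satisfies $y\in U^\perp$ and $\ell\in\ell^*+U+Gy$. By (A1), $U^\perp$ contains a positive vector $\tilde y$, and hence $\ell^*\notin U$. Define
$$\eta=(\ell^*)^Ty,\qquad\text{and}\qquad \pi=y/\eta\quad\text{when }y\ne0 .$$
These quantities do not change if $\ell^*$ is replaced by another point of $\ell^*+U$.

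**Lemma 3.2.** *Feasible pairs satisfy $y=O(\mu)$ and $\eta=n\mu(1+O(\mu))$. In $\mathcal W(\nu)$, for small $\mu$, all components of $\ell$ and $\pi$ lie between two positive constants.*

**Proof.** We have $n\mu=\ell^Ty=\eta+y^TGy\ge\eta$, which gives the first two claims. In $\mathcal W(\nu)$, the inequality $\ell_j\ge\nu\mu/y_j$ bounds $\ell$ from below. The identity $\tilde y^T\ell=\tilde y^T(\ell^*+Gy)$ bounds it from above. Finally, $y_j\ge\nu\mu/\ell_j$. □

In particular, every solution has $y=0$ and $\ell\in\ell^*+U$.

Let $P$ be the orthogonal projection onto $(U+\mathbb R\ell^*)^\perp$, and let $H=PG$, a map defined on $U^\perp$. For feasible pairs and for directions in $\mathcal L$,
$$P\ell=Hy,\qquad Pd_\ell=Hd_y. \tag{5}$$
By (1), the affine scaling direction has the form
$$d_\ell=\ell a,\qquad d_y=-y(e+a)$$
for a vector $a$. The components of $\ell^*\pi$ sum to one. We set
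$$\bar a=(\ell^*\pi)^Ta,\qquad b=a-\bar ae .$$
Since $ya\in U^\perp$, the mean $\bar a$ is also unchanged if $\ell^*$ is replaced by another point of $\ell^*+U$.

The next lemma shows that $Hy$ measures the departure from straightness. The bound $a=O(\mu)$ in it is a form of [16, Theorem 3.6].

**Lemma 3.3.** (i) *A strictly feasible pair is straight if and only if $Hy=0$. A straight pair exists if and only if $\ker H$ contains a positive vector. If $M$ is skew-symmetric, every straight pair has $(0,y)\in\mathcal L$.*

(ii) *In $\mathcal W(\nu)$, for small $\mu$,*
$$a=O(\mu),\qquad b=O(\|Hy\|),\qquad Hy=O(\|b\|).$$

**Proof.** Write $Gy=Hy+\kappa\ell^*+u$ with $u\in U$. The scalar $\kappa$ is linear in $y$. Modulo $U$ we have $\ell=(1+\kappa)\ell^*+Hy$, and therefore $\kappa\ell+Hy=(1+\kappa)Gy$ modulo $U$. So, if $\kappa>-\frac12$, the direction
$$\tilde d=-\frac{(\kappa\ell+Hy,\ (1+\kappa)y)}{1+2\kappa}$$
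belongs to $\mathcal L$. It satisfies
$$\frac{\tilde d_\ell}{\ell}+\frac{\tilde d_y}{y}=-e-\frac{Hy}{(1+2\kappa)\ell}. \tag{6}$$

(i) Suppose that $Hy=0$. Then $(\kappa\ell^*,y)\in\mathcal L$, so $\kappa\ge0$, with equality when $M$ is skew-symmetric. By (6), $\tilde d$ is the affine scaling direction, and the pair is straight.

Conversely, let the pair be straight. For every $j$, the numbers $-(d_x)_j/x_j$ and $-(d_s)_j/s_j$ have sum $1$ and product $c$. They are therefore $\lambda$ and $1-\lambda$ in some order, with $\lambda\le\frac12$ independent of $j$. Moving by $\theta=1/(1-\lambda)$ annihilates one variable of each pair and multiplies the other by $\rho=(1-2\lambda)/(1-\lambda)\ge0$. This gives a solution. As $0\notin\ell^*+U$, we have $\rho>0$, and the solution is $(\rho\ell,0)$. Hence $Hy=P\ell=0$.

If $p>0$ lies in $\ker H$, then $(\ell^*+\sigma Gp,\sigma p)$ is strictly feasible and straight for small $\sigma>0$. This completes (i).

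(ii) Here $\kappa=O(\mu)$. Lemma 2.1 applied to $d-\tilde d$, together with (6), gives
$$a=-\frac{\kappa}{1+2\kappa}\,e+O(\|Hy\|).$$
The first two bounds follow. Substituting $d_\ell=\bar a\ell+\ell b$ and $d_y=-(1+\bar a)y-yb$ into (5) gives
$$(1+2\bar a)Hy=-P(\ell b)-H(yb),$$
which proves the third. □

We now describe one step, allowing a little centering.

**Lemma 3.4.** *Take a step with $0\le\gamma\le\mu$ from a point of $\mathcal W(\nu)$ with small $\mu$. Write its direction as $d_y=-y(e+a')$, and let $\bar a'=(\ell^*\pi)^Ta'$. Then $a'=a+O(\gamma)$, and*
$$\theta\le1+O(\mu),\qquad \mu-\mu^+=\theta\mu(1+O(\mu)),\qquad \ell^+-\ell=O(\theta\mu). \tag{7}$$
*Moreover, with $t$ as in (4),*
$$\pi^+=\pi(e-g),\qquad g=\frac{\tau}{\eta}(a'-\bar a'e),\qquad \tau=\frac{\theta\eta^2}{\eta^+}=nt\,(1+O(\mu)). \tag{8}$$
*If $\gamma=0$, then $g=\tau b/\eta$ and*
$$Hy^+=(1-\theta)Hy+O(\theta\mu\|Hy\|). \tag{9}$$

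**Proof.** By Lemma 2.1, the centering term changes $d_\ell/\ell$ and $d_y/y$ by $O(\gamma)$. Thus $a'=a+O(\gamma)$, and both $d_\ell$ and $d_y$ are $O(\mu)$. Positivity of $y^+=y((1-\theta)e-\theta a')$ bounds $\theta$, and the rest of (7) follows using (2).

Next, $\eta^+=\eta(1-\theta-\theta\bar a')$. Dividing $y^+$ by $\eta^+$ gives the formula for $\pi^+$. The estimate of $\tau$ follows from (7) and Lemma 3.2.

For $\gamma=0$ we have $Hy^+=(1-\theta-\theta\bar a)Hy-\theta H(yb)$, and Lemma 3.3(ii) gives (9). □

By (7), any sequence of such steps in $\mathcal W(\nu)$ with small $\mu_0$ has decreasing gaps and satisfies
$$\sum_k\theta_k\mu_k\le2\mu_0 . \tag{10}$$

To interpret (8), take $U=\{0\}$, $\ell^*=e$ and $\gamma=0$. To leading order, (8) is then the replicator equation $\pi^+=\pi\big(e+\tau(G\pi-(\pi^TG\pi)e)\big)$. Its interior equilibria correspond to straight pairs.

The following key result shows that these equilibria cannot attract the true iteration. It is essential that the error term is proportional to $V_k$ itself.

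**Lemma 3.5.** *Consider an affine scaling sequence in $\mathcal W(\nu)$ with $\mu_0$ small and $\mu_k\to0$. Then $\ell^k$ converges to a positive vector $\ell^\circ\in\ell^*+U$. Let $p\in\ker H$ satisfy $p>0$ and $(\ell^*)^Tp=1$, and put*
$$V_k=\sum_j\ell^\circ_jp_j\log(p_j/\pi^k_j).$$
*There are constants $c,C>0$, which may depend on $p$, such that*
$$V_{k+1}\ge(1-C\theta_k\mu_k^2)V_k+c\|g^k\|^2\qquad\text{for all }k. \tag{11}$$

**Proof.** Convergence follows from (7) and (10), and positivity from Lemma 3.2. The number $V_k$ is the relative entropy of the probability vectors $\ell^\circ p$ and $\ell^\circ\pi^k$. By Pinsker's inequality,
$$\|p-\pi^k\|^2=O(V_k). \tag{12}$$

We first compare $\ell^k$ with $\ell^\circ$. By (7) and (9), $\|Hy^{i+1}\|\le(1-\theta_i/2)\|Hy^i\|$. Telescoping gives $\sum_{i\ge k}\theta_i\|Hy^i\|\le2\|Hy^k\|$. By Lemma 3.3(ii), it follows that $\sum_{i\ge k}\theta_i\|b^i\|=O(\|b^k\|)$. Now
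$$\ell^{i+1}=(1+\theta_i\bar a_i)\,\ell^i\Big(e+\frac{\theta_ib^i}{1+\theta_i\bar a_i}\Big).$$
Taking the product over $i\ge k$, we obtain a scalar $\lambda_k>0$ and a vector $f^k$ with
$$\ell^k=\lambda_k\ell^\circ(e+f^k),\qquad f^k=O(\|b^k\|). \tag{13}$$

We now drop the index $k$. Since $Hy=\eta H(\pi-p)$,
$$b=O(\mu\|p-\pi\|). \tag{14}$$
Because $Hp=0$, we have $(\kappa\ell^\circ,p)\in\mathcal L$ for some $\kappa$. Adding $\eta(1+\bar a)$ times this pair to $(d_\ell,d_y)$ gives a pair in $\mathcal L$ of the form
$$(d_\ell+\kappa'\ell^\circ,\ \eta v),\qquad v=(1+\bar a)(p-\pi)-\pi b .$$
Since $(\ell^\circ\pi)^Tb=0$, we have $(\ell^\circ)^Tv=0$. Monotonicity therefore yields $d_\ell^Tv\ge0$. By (13), $d_\ell=\lambda(\bar a\ell^\circ+\ell^\circ b+\ell^\circ fa)$, and so
$$-(\ell^\circ fa)^Tv\le(\ell^\circ b)^Tv=(1+\bar a)(\ell^\circ p)^Tb-\sum_j\ell^\circ_j\pi_jb_j^2\le(1+\bar a)(\ell^\circ p)^Tb .$$
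The left side is $O(\mu\|b\|\,\|p-\pi\|)$ by (13) and (14). Multiplying by $\tau/\eta$ gives
$$(\ell^\circ p)^Tg\ge-C_1\mu\|g\|\,\|p-\pi\| .$$

The components of $e-g=\pi^+/\pi$ are positive and bounded above. Hence $-\log(1-g_j)\ge g_j+c_1g_j^2$ for a constant $c_1>0$, and
$$V^+-V=-(\ell^\circ p)^T\log(e-g)\ge c_2\|g\|^2-C_1\mu\|g\|\,\|p-\pi\| .$$

It remains to bound the subtracted term. If $\theta\ge\frac12$, it is at most $\frac12c_2\|g\|^2+O(\theta\mu^2\|p-\pi\|^2)$, by the arithmetic–geometric mean inequality. If $\theta<\frac12$, then $\eta^+\ge\eta/4$, so $\|g\|\le4\theta\|b\|$, and the term is $O(\theta\mu^2\|p-\pi\|^2)$ by (14). In both cases (12) gives (11). □

## 4. Limits on quadratic convergence

We continue to assume (A3). We begin with problems that have no straight pair. There, the total progress that can be made without substantial centering is uniformly bounded.

**Theorem 4.1.** *Assume (A1)–(A3) and that no pair is straight. For every $\nu$ there are $\varepsilon,C>0$ such that every finite or infinite sequence of steps in $\mathcal W(\nu)$ with $\mu_0\le\varepsilon$ and $0\le\gamma_k\le\varepsilon\mu_k$ satisfies*
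$$\sum_kt_k\le C .$$

**Proof.** It suffices to treat a finite sequence with steps $k=0,\dots,K-1$. The constants below do not depend on $K$ or on the small number $\varepsilon$.

Put $\ell^\circ=\ell^0-Gy^0\in\ell^*+U$. By (7) and (10), $\ell^k-\ell^\circ=O(\varepsilon)$ for all $k$. In particular $\ell^\circ>0$.

At each iterate, Lemma 3.1 shows that the affine scaling direction satisfies $\ell a=u-Gy+O(\mu^2)$ for some $u\in U$. Consequently
$$\ell^\circ a'=u-Gy+O(\varepsilon\mu),\qquad \bar a'=\pi^T(\ell^\circ a')=-\pi^TGy+O(\varepsilon\mu).$$
By (8),
$$\ell^\circ g/\tau=u/\eta-G\pi+(\pi^TG\pi)\ell^\circ+O(\varepsilon). \tag{15}$$

Let $S=\sum\tau_k$, and define
$$\hat\pi=\frac1S\sum\tau_k\pi^k,\qquad \sigma=\frac1S\sum\tau_k(\pi^k)^TG\pi^k,\qquad \zeta=\frac1S\sum\ell^\circ g^k .$$
Averaging (15) gives, for some $\hat u\in U$,
$$\zeta=\hat u-G\hat\pi+\sigma\ell^\circ+O(\varepsilon). \tag{16}$$
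The function $\pi^TG\pi$ is convex on $U^\perp$, so $\sigma\ge\hat\pi^TG\hat\pi$. Since $\hat\pi^T\hat u=0$ and $\hat\pi^T\ell^\circ=1$, we obtain $\hat\pi^T\zeta\ge-O(\varepsilon)$.

On the other hand,
$$\sum g^k\le-\sum\log(e-g^k)=\log(\pi^0/\pi^K).$$
By Lemma 3.2, every component of $\zeta$ is therefore at most $O(1/S)$. The components of $\hat\pi$ lie between two positive constants, so these two one-sided bounds imply $\zeta=O(\varepsilon+1/S)$. Applying $P$ to (16) now gives
$$\|H\hat\pi\|=O(\varepsilon+1/S).$$

The vector $\hat\pi$ belongs to a fixed compact set of positive vectors in $U^\perp$. By Lemma 3.3(i), $\|H\pi\|$ has a positive minimum on that set. For sufficiently small $\varepsilon$ we conclude that $S=O(1)$. By (8), $\sum t_k=O(1)$. □

The hypothesis covers every LP that satisfies (A1) and has a bounded primal feasible region and a nonconstant objective. Indeed, by Lemma 3.3(i), a straight pair would give a feasible ray $(\ell^*,\sigma y)$, $\sigma\ge0$. Along it, every primal variable or slack that vanishes on the optimal face would be unbounded.

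Theorem 4.1 has two consequences for problems that satisfy its hypothesis.

First, among any $T$ successive predictor steps in $\mathcal W(\nu)$ near the solution set, one has $t_k\le C/T$. However the iterates are recentered between such runs, the predictor steps satisfy
$$\limsup\mu_{k+1}/\mu_k^2\ge T/C .$$
The factor $T$ in Variant 1 therefore has the best possible order.

Second, consider a Q-quadratically convergent sequence of steps (1) in $\mathcal W(\nu)$ with $\theta_k\le1$. By (2), $\gamma_k\le\mu_{k+1}/\mu_k=O(\mu_k)$. By the theorem, $\gamma_k>\varepsilon\mu_k$ must recur at bounded intervals. A centering parameter of exact order $\mu_k$ is thus needed on a positive fraction of the steps.

We now come to the main result, which places no condition on the problem beyond (A1)–(A3).

**Theorem 4.2.** *Assume (A1)–(A3). Every centered affine scaling sequence with no straight iterate satisfies*
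$$\sum_kt_k^2<\infty .$$
*In particular, $\mu_{k+1}/\mu_k^2\to\infty$. If the gap converges Q-superlinearly, then $\sum_k(\mu_k^2/\mu_{k+1})^2<\infty$.*

**Proof.** Discard finitely many iterates, so that $\mu_0$ is small. If the problem has no straight pair, Theorem 4.1 applies.

Otherwise, Lemma 3.3(i) supplies a vector $p$ for Lemma 3.5. The sequence $V_k$ is bounded by Lemma 3.2. Summing (11) and using (10) gives $\sum\|g^k\|^2<\infty$. By (8) and Lemma 3.3(ii), $t_k\|H\pi^k\|=O(\|g^k\|)$. It is therefore enough to show that $\liminf\|H\pi^k\|>0$.

Suppose not. Then a subsequence of $\{\pi^k\}$ converges to a positive vector $p'\in\ker H$ with $(\ell^*)^Tp'=1$. Apply Lemma 3.5 again, now with $p'$, so that $V_k\to0$ along the subsequence. Choose $K$ with $C\theta_k\mu_k^2\le\frac12$ for all $k\ge K$. Iterate $K$ is not straight, so $\pi^K\ne p'$ and $V_K>0$. By (10) and (11),
$$V_k\ge V_K\prod_{i\ge K}(1-C\theta_i\mu_i^2)>0\qquad\text{for all }k\ge K .$$
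This is a contradiction.

The last two assertions follow from (4). □

The iterates of Variant 2 lie in $\mathcal W(\frac12)$. Hence, on every LP satisfying (A1), Variant 2 either stops at an exact solution or has $\mu_{k+1}/\mu_k^2\to\infty$. In the latter case its Q-order is exactly two.

The exception in Theorem 4.2 is needed. For $n=1$ and $M=q=1$, every strictly feasible pair is straight and perfectly centered, and unit steps give $x^+=x^2/(1+2x)$.

The next theorem shows that the exponents in Theorems 4.1 and 4.2 are both sharp. For LP it determines which quotient sequences of moderate growth can occur.

**Theorem 4.3.** *Let $M$ be skew-symmetric, assume (A1), and suppose that not every strictly feasible pair is straight. Put $r=2$ if a straight pair exists, and $r=1$ otherwise. Let $R_k>0$ satisfy $R_{k+1}\le2R_k$ for all large $k$. The following are equivalent:*

(i) *For some $K$ there is a centered affine scaling sequence, indexed by $k\ge K$ and with no straight iterate, whose gap converges Q-superlinearly and satisfies $\mu_{k+1}=R_k\mu_k^2$.*

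(ii) $\sum_kR_k^{-r}<\infty$.

**Proof.** Under (i) we have $t_kR_k\to1$, so (ii) follows from Theorems 4.1 and 4.2.

Assume (ii), so that $R_k\to\infty$. We take $K$ large, start with $\mu_K\le1/(4R_K)$, and use
$$\theta_k=1-R_k\mu_k .$$
Since $d_x^Td_s=0$, we get $\mu_{k+1}=R_k\mu_k^2$ and $R_{k+1}\mu_{k+1}\le2(R_k\mu_k)^2$. As long as the iteration is defined, $R_k\mu_k$ therefore at least halves at each step, and $\sum\mu_k\le2\mu_K$.

Let $w=xs/\mu$. Suppose that iterate $k$ lies in $\mathcal W(\nu)$, for a value of $\nu$ fixed below independently of $K$. Because $a=O(\mu)$ and $R=R_k$ is large, both $\ell^+=\ell(e+\theta a)$ and $y^+=y(R\mu e-\theta a)$ are positive. By (9),
$$\|Hy^+\|\ge(R-O(1))\,\mu\|Hy\|,$$
so a pair that is not straight is followed by another such pair. Also,
$$w^+=w(e-h),\qquad h=\frac{\theta^2a(e+a)}{R\mu}=O(1/R). \tag{17}$$
It remains to choose a start that is not straight and from which the iterates stay in $\mathcal W(\nu)$.

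If $r=1$, take $\nu=\frac12$ and start on the central path. By (17) and induction, $w^k_j\ge\prod_{i\ge K}(1-O(1/R_i))\ge\frac12$ when $K$ is large.

If $r=2$, Lemma 3.3(i) gives $p>0$ with $(0,p)\in\mathcal L$. Scale it so that $p^T\ell^*=1$. For $(u,v)\in\mathcal L$, skew-symmetry gives $u^Tv=u^T(v+p)=0$, so $p^Tu=0$. Hence, at every iterate,
$$p^T\ell=1,\qquad (p\ell)^Ta=0 .$$
Take $\nu=\frac n2\min_jp_j\ell_j^*$, and consider the relative entropy
$$\Phi=\sum_jp_j\ell_j\log\frac{p_j\ell_j}{w_j/n}.$$
We have $\ell^+-\ell=O(\mu)$ and $(p\ell)^Th=O(\mu/R)$. Thus (17) gives
$$\Phi^+-\Phi=-(p\ell)^T\log(e-h)+O(\mu)=O(R^{-2}+\mu). \tag{18}$$

Some pair is not straight, so $H\neq0$. Choose $p'\in U^\perp$ near $p$ with $Hp'\ne0$, and start at $(\ell^*+\sigma Gp',\sigma p')$ with $\sigma>0$ small. This pair is not straight. By the choice of $p'$, $K$ and $\sigma$, we can make $\Phi_K$, $\|\ell^K-\ell^*\|$ and $\sum_{k\ge K}(R_k^{-2}+\mu_k)$ as small as we wish.

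If iterates $K,\dots,k$ lie in $\mathcal W(\nu)$, then (7) and (18) show that $\|\ell^{k+1}-\ell^*\|$ and $\Phi_{k+1}$ are small, uniformly in $k$. By Pinsker's inequality, $w^{k+1}/n$ is close to $p\ell^*$, so $w^{k+1}\ge\nu e$. This completes the induction. □

The case $r=1$ includes the bounded linear programs mentioned above. For an example with $r=2$, consider
$$\min\ x_1+x_2\quad\text{s.t.}\quad -1\le x_1-x_2\le1,\quad x_1,x_2\ge0 .$$
Its optimality conditions form the LCP with
$$M=\begin{pmatrix}0&-A\\A&0\end{pmatrix},\qquad A=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad q=e .$$
Here $\ell=s$, $y=x$, $U=\{0\}$ and $G=M$. A strictly feasible pair is straight exactly when $Mx=0$, which holds at $x=e$ but not everywhere. In the sense of Theorem 4.3, the law $\mu_{k+1}=k^\omega\mu_k^2$ is attainable on this problem exactly when $\omega>\frac12$. On a problem with $r=1$ it is attainable exactly when $\omega>1$.

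## 5. Concluding remarks

Under (A3), omitting the correctors while staying near the central path costs an unbounded factor in the quadratic estimate, unless an iterate is straight. The factor can grow slowly, so the Q-order need not suffer.

The cost is much greater when (A3) fails. The example in [16, Proposition 5.1] does not reveal this, because it has $q=0$. Whenever $q=0$, the affine scaling direction is $-\frac12(x,s)$ and every strictly feasible pair is straight. All other problems without (A3) behave as follows.

**Proposition 5.1.** *Assume (A1) and (A2). Suppose that (A3) fails and that $q\neq0$.*

(i) *For every $\nu$ there are $c,\bar\mu>0$ with the following property. Consider a sequence in $\mathcal W(\nu)$, with $\mu\le\bar\mu$ throughout, that consists of $K$ affine scaling steps and fewer than $m$ other moves. Suppose that none of the other moves decreases the gap. If the sequence reduces $\log\mu$ by $\Lambda\ge1$, then*
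$$K\ge c\,(\Lambda+\Lambda^2/m).$$

(ii) *Every centered affine scaling sequence satisfies $\mu_{k+1}/\mu_k\to1$ and $\log(1/\mu_k)=o(\sqrt k)$.*

**Proof.** The solution set is nonempty and convex, so it has a member $(x^*,s^*)$ of maximal support. Let $J=\{j:x_j^*=s_j^*=0\}$. By hypothesis, $J$ and its complement are both nonempty. Define $\ell$ and $y$ as before on the complement.

We first derive the limiting form of the affine scaling direction in $\mathcal W(\nu)$. Estimates of this kind are known [12, 14]. Monotonicity gives $x^Ts^*+s^Tx^*\le n\mu$, so $y=O(\mu)$ and $\ell$ is bounded away from zero.

Mangasarian and Shiau [9] proved that a feasible pair of a monotone LCP lies within $O(\mu+\sqrt\mu)$ of some solution $(x',s')$. Hence, for small $\mu$ and $j\in J$, both $x_j$ and $s_j$ are $O(\sqrt\mu)$. Since $x_js_j\ge\nu\mu$, both have exact order $\sqrt\mu$.

The direction $(x-x',s-s')$ lies in the graph of $M$ and has $y$-part equal to $y$. A fixed right inverse of the projection from this graph onto its $y$-parts therefore gives a direction $z=O(\mu)$ in the graph with the same $y$-part. Put
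$$\tilde d=-\tfrac12\big((x-x',s-s')+z\big).$$
On $J$, the components of $\tilde d_x/x$ and $\tilde d_s/s$ are $-\frac12+O(\sqrt\mu)$. Off $J$, we have $\tilde d_y/y=-e$ and $\tilde d_\ell/\ell=O(\sqrt\mu)$. By Lemma 2.1, the corresponding ratios for the affine scaling direction differ from these by $O(\sqrt\mu)$.

Fix $i\in J$ and $j\notin J$. For small $\mu$, positivity of $y_j^+$ gives $\theta\le\frac54$. An affine scaling step multiplies $x_is_i$ and $x_js_j$ by
$$\rho_i=1-\theta+\theta^2\big(\tfrac14+O(\sqrt\mu)\big),\qquad \rho_j=1-\theta+\theta^2O(\sqrt\mu),$$
respectively. Thus $0<\rho_j\le1$ and $\rho_i\ge\rho_j+\theta^2/5$. The ratio $x_is_i/(x_js_j)$ is therefore multiplied by at least $1+\theta^2/5$. In $\mathcal W(\nu)$ this ratio is confined to $[\nu/n,n/\nu]$. Every uninterrupted run of affine scaling steps consequently satisfies
$$\sum\theta_k^2=O(1). \tag{19}$$

Each such step also satisfies $\log(\mu/\mu^+)\le O(\theta)$. For $\theta\le\frac12$ this follows from (2). For $\theta>\frac12$ it follows from $n\mu^+\ge\rho_ix_is_i\ge\nu\mu/20$.

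In (i) there are at most $m$ runs, and $\Lambda=O(\sum\theta_k)$. The last sum is $O(K)$. It is also $O(\sqrt{Km})$, by (19) and the Cauchy–Schwarz inequality. This proves (i).

In (ii), (19) gives $\theta_k\to0$ and $\sum_{i<k}\theta_i=o(\sqrt k)$. Both claims follow. □

Correctors are among the moves allowed in (i), by (2). For each fixed problem, the bound in (i) has the right order when $\nu\le\frac12$ and the start lies in $\mathcal N(\frac14)$. To see this, run Variant 1. By (3), each predictor has $\theta\ge1/(2\sqrt{nT})$, so one cycle reduces $\log\mu$ by at least
$$\tfrac12\sqrt{T/n}-1/(8n)\ge\tfrac38\sqrt{T/n}.$$
With $T=\lceil8n\Lambda^2/m^2\rceil$, it suffices to perform $m$ cycles, omitting the last corrector. They contain at most $8n\Lambda^2/m+m$ predictors. Replacing $m$ by $\min(m,\lceil\Lambda\rceil)$ gives $O(\Lambda+\Lambda^2/m)$ predictors.

On these problems, a predictor–corrector method in a fixed neighborhood can thus converge linearly only if a positive fraction of its steps are correctors. With no correctors, the quadratic dependence on the number of digits that appears in [11] is unavoidable. This already happens for the convex quadratic program $\min\{\frac12x_1^2+x_2:x\ge0\}$.

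Theorem 4.2, Proposition 5.1(ii) and the remark on $q=0$ together cover every problem satisfying (A1) and (A2): a centered affine scaling sequence either has a straight iterate or satisfies $\mu_{k+1}/\mu_k^2\to\infty$.

We have not determined the worst-case dependence on $n$ in Proposition 5.1(i). Nor have we determined, for each problem that has straight pairs and a matrix that is not skew-symmetric, whether the exponent 2 in Theorem 4.2 can be lowered.
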